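\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Pm}{\mathcal{P}_{\mu}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\mm}{\mathfrak{m}}

\begin{document}

\title{On the analyticity of $\varphi$-families of probability distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cumulant-generating functional of an exponential family is real analytic. We determine how far this property extends to $\varphi$-families over a non-atomic measure space. If the normalizing function is analytic at a single density, then the $\varphi$-function is entire and grows at least as fast as $\exp(\varepsilon\sqrt{u})$. An explicit $\varphi$-function with this growth gives a whole analytic $\varphi$-family. Analyticity at every density requires growth at least $\exp(\varepsilon u^{\rho})$ with $\rho>1/2$, and each $\rho\in(1/2,1]$ occurs. In both cases we characterize the Orlicz spaces that can serve as coordinate spaces. For $\varphi$-functions of growth $\exp(u^{\alpha})$ with $\alpha<1/2$, the best Gevrey order that the normalizing function of a $\varphi$-family can have is exactly $1/\alpha$.
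\end{abstract}

\section{Introduction}

Throughout the paper, $\mu$ is a non-atomic, $\sigma$-finite measure on $(T,\Sigma)$, the symbol $\E[\cdot]$ stands for the $\mu$-integral, and
\[
\Pm=\{p\in L^{0}:p>0,\ \E[p]=1\}
\]
is the set of positive probability densities. We write $\E_{p}[u]=\E[up]$. For $\alpha\in(0,1]$, the Orlicz space $L^{\Psi_{\alpha}}(p)$ consists of the functions $u$ such that $\E_{p}[\exp(|\lambda u|^{\alpha})]<\infty$ for some $\lambda>0$. These spaces increase as $\alpha$ decreases.

Pistone and Sempi \cite{PS} covered $\Pm$ by exponential families $e^{u-K_{p}(u)}p$, with coordinates $u$ in $L^{\Psi_{1}}(p)$. The cumulant-generating functional $K_{p}$ is real analytic near the origin (see \cite{CP} and \cite[Proposition 3]{P13}). Vigelis and Cavalcante \cite{VC} replaced the exponential by a convex \textit{$\varphi$-function}, and covered $\Pm$ by \textit{$\varphi$-families} $\mathcal{F}_{c}^{\varphi}$. The members of the family through $p(t)=\varphi(t,c(t))$ have the form
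\[
\varphi(t,c(t)+u(t)-\psi(u)u_{0}(t)),
\]
where $u$ lies in a Musielak--Orlicz space $L_{c}^{\varphi}$ and $\psi$ is the \textit{normalizing function}. A slower $\varphi$ gives a larger space $L_{c}^{\varphi}$, and thus admits statistics with heavier tails.

The transition maps of this manifold are affine for every $\varphi$. Its geometry, however, comes from the $\varphi$-divergence, which is the Bregman divergence of $\psi$, and so depends on the regularity of $\psi$. In \cite{VC} it is proved that $\psi$ is G\^ateaux-differentiable if $\varphi(t,\cdot)$ is continuously differentiable. Derivatives of finite order have been studied for particular deformations. Pistone \cite{P09} computed two directional derivatives for the $\kappa$-exponential. For functions of linear growth and coordinates in $L^{\lambda}(\mu)$, $\lambda\geq2$, Newton \cite{N} obtained a normalizing function of class $C^{\lceil\lambda\rceil-1}$, and Montrucchio and Pistone \cite{MP} proved continuous Fr\'echet-differentiability for a wider class of such functions.

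We ask how slowly $\varphi$ may grow if $\psi$ is to remain analytic. The answer is $\exp(\sqrt{u})$. If $\psi$ is analytic at one density, then, for almost every $t$, the function $\varphi(t,\cdot)$ is entire and
\begin{equation}
\liminf_{u\to\infty}\frac{\log\varphi(t,u)}{\sqrt{u}}>0\label{eq:main}
\end{equation}
(Proposition \ref{pro:lower}). No smoothness of $\varphi$ is assumed here. The bound is attained by $\varphi(t,u)=p(t)\varphi_{*}(u)$, where
\begin{equation}
\varphi_{*}(u)=\frac{24}{u^{2}}\Bigl(\cosh\sqrt{u}-1-\frac{u}{2}\Bigr).\label{eq:star}
\end{equation}
The resulting family through $p$ has coordinates in $L^{\Psi_{1/2}}(p)$ and is analytic at each of its points. If analyticity is required on all of $\Pm$, the exponent $1/2$ can be approached but cannot be attained. Proposition \ref{pro:class} describes, for each of the two requirements, exactly which Orlicz spaces occur as $L_{c}^{\varphi}$.

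Below the threshold the loss is abrupt. Suppose that $\log\varphi(t,u)=o(\sqrt{u})$ on a set of positive measure. If we try to recover analyticity by restricting $\psi$ to a smaller Orlicz space over $p\cdot\mu$, this space must lie inside $L^{\Psi_{1}}(p)$, so it admits no more statistics than the exponential family does (Proposition \ref{pro:other}). If we keep the space $L_{c}^{\varphi}$, we can look for local bounds $\Vert D^{n}\psi\Vert\leq C^{n+1}(n!)^{s}$, where $s=1$ means analyticity. Among $\varphi$-families with $\varphi$ of growth $\exp(u^{\alpha})$, the least possible $s$ is
\begin{equation}
s(\alpha)=\begin{cases}
1, & \text{if }1/2\leq\alpha\leq1,\\
1/\alpha, & \text{if }0<\alpha<1/2
\end{cases}\label{eq:jump}
\end{equation}
(Proposition \ref{pro:jump}). Thus the optimal order omits the interval $(1,2]$.

The closest earlier results of a negative kind concern superposition operators. It is classical that an analytic superposition operator between Lebesgue spaces of finite exponent is a polynomial; see Appell and Zabrejko \cite{AZ}, who also treat more general function spaces. Our criterion for analyticity (Proposition \ref{pro:local}) belongs to this circle of ideas, with an additional step because $\psi$ is defined implicitly. The exponent $1/2$ comes from the Phragm\'en--Lindel\"of principle \cite{T}, which applies because a $\varphi$-function is bounded on the negative half-line. To our knowledge, the resulting thresholds and the families that attain them are new.

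Section \ref{sec:mo} collects the facts on Musielak--Orlicz spaces that we need. In Section \ref{sec:norm}, the analyticity of $\psi$ is reduced to an inequality for $\varphi$ in the complex plane. The lower bounds are proved in Section \ref{sec:growth}, and the matching families are built in Section \ref{sec:constr}. Section \ref{sec:gevrey} is devoted to \eqref{eq:jump}.

\section{Musielak--Orlicz spaces}\label{sec:mo}

Our references for this section are \cite{Mu,KR}. By a \textit{Musielak--Orlicz function} we mean a function $\Psi\colon T\times[0,\infty)\to[0,\infty)$ that is measurable in $t$, convex in $u$, and zero exactly at $u=0$. In particular, we allow only finite values. It is an \textit{Orlicz function} if it does not depend on $t$. With $I_{\Psi}(u)=\int_{T}\Psi(t,|u(t)|)d\mu$, the space $L^{\Psi}$ consists of all $u\in L^{0}$ with finite norm
\[
\Vert u\Vert=\inf\{\lambda>0:I_{\Psi}(u/\lambda)\leq1\}.
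\]
We have $\Vert u\Vert\leq1$ if and only if $I_{\Psi}(u)\leq1$. For an Orlicz function $\Psi$ and $p\in\Pm$, the space associated with $p(t)\Psi(u)$ is denoted by $L^{\Psi}(p)$. Statements involving $t$ are understood to hold for $\mu$-a.e.\ $t$. The letter $h$ always denotes a non-negative, $\mu$-integrable function.

By \cite[Theorem 8.5]{Mu}, the inclusion $L^{\Psi}\subseteq L^{\Phi}$ holds if and only if
\begin{equation}
\Phi(t,u)\leq C\Psi(t,Ku)+h(t),\qquad\text{for all }u\geq0,\label{eq:incl}
\end{equation}
for some $C,K>0$ and $h$. In this case the inclusion is continuous.

A set $E$ of finite measure will be called \textit{$\Psi$-finite} if $I_{\Psi}(\lambda\one_{E})<\infty$ for all $\lambda>0$. For subsets $A$ of such a set, $\Vert\one_{A}\Vert\to0$ as $\mu(A)\to0$. Up to a null set, $T$ is an increasing union of a sequence of $\Psi$-finite sets. To see this, take any set of finite measure and, for each $j\geq1$, remove a part of measure less than $\varepsilon2^{-j}$ outside which $\Psi(\cdot,j)$ is bounded.

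For non-decreasing functions $F$ and $G$ that tend to infinity, we write $F\asymp G$ if $F(u/K)\leq G(u)\leq F(Ku)$ for some $K\geq1$ and all large $u$. If $F$ is convex, then $aF(u+b)+d\asymp F(u)$ for any $a>0$ and $b,d\in\R$. Two Orlicz functions define the same space over $p\cdot\mu$ exactly when they are equivalent in this sense. Given $\rho>0$, we write $F\in\Delta_{\rho}^{2}$ if there exist $K,u_{1}>0$ such that
\begin{equation}
F(u)^{\lambda^{\rho}}\leq F(K\lambda u),\qquad\text{for all }\lambda\geq1\text{ and }u\geq u_{1}.\label{eq:delta}
\end{equation}
This is a quantitative form of the $\Delta^{2}$-condition of \cite{KR}. It is invariant under $\asymp$, and it implies $\liminf_{u\to\infty}u^{-\rho}\log F(u)>0$.

For $\alpha\in(0,1]$, let $\Psi_{\alpha}$ be the Orlicz function that equals $\exp(u^{\alpha})$ for $u^{\alpha}\geq1/\alpha$ and is linear on the remaining interval. Then $\Psi_{\alpha}(u)\leq\exp(u^{\alpha})$ for all $u\geq0$, and $\Psi_{\alpha}\in\Delta_{\rho}^{2}$ if and only if $\rho\leq\alpha$.

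The next lemma isolates a standard argument (compare \cite[\S8]{Mu} and \cite[Lemma 6]{VAC}).

\begin{lem}\label{lem:select}
Let $F,G_{1},G_{2},\ldots\colon T\times\R^{d}\to[0,\infty)$ be measurable in $t$ and continuous in $y\in\R^{d}$. Suppose that there are no $n$ and $h$ such that $F(t,y)\leq2^{n}G_{n}(t,y)+h(t)$ for all $y$. Then there exist indices $n_{1}<n_{2}<\cdots$, pairwise disjoint sets $A_{k}$, and a measurable $y\colon T\to\R^{d}$ such that
\[
\int_{A_{k}}F(t,y(t))d\mu=1\quad\text{and}\quad\int_{A_{k}}G_{n_{k}}(t,y(t))d\mu\leq2^{-k},\qquad\text{for all }k\geq1.
\]
\end{lem}
\begin{proof}
Let $\{y_{j}\}$ be dense in $\R^{d}$. For each $n$, the function $\sup_{j}(F(t,y_{j})-2^{n}G_{n}(t,y_{j}))_{+}$ has infinite integral. Hence the maximum over finitely many $j$, which we call $g_{n}$, can be made to satisfy $\E[g_{n}]\geq2^{n}$. Let $y^{(n)}(t)$ be the first $y_{j}$ at which this maximum is attained, and put $f_{n}(t)=F(t,y^{(n)}(t))\one_{\{g_{n}>0\}}(t)$. The functions $f_{n}\geq g_{n}$ are finite-valued and $\E[f_{n}]\geq2^{n}$. For such a sequence, \cite[Lemma 8.3]{Mu} provides indices $n_{1}<n_{2}<\cdots$ and disjoint sets $A_{k}$ with $\int_{A_{k}}f_{n_{k}}d\mu=1$. We may assume $A_{k}\subseteq\{g_{n_{k}}>0\}$. Take $y=y^{(n_{k})}$ on $A_{k}$, and $y=0$ elsewhere. Then $G_{n_{k}}(t,y(t))\leq2^{-n_{k}}F(t,y(t))$ on $A_{k}$.
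\end{proof}

\section{The normalizing function}\label{sec:norm}

We first recall the setting of \cite[Section 4]{VC}. A \textit{$\varphi$-function} is a function $\varphi\colon T\times\R\to(0,\infty)$, given together with a measurable $u_{0}\colon T\to(0,\infty)$, with the following properties, in which $\bphi(u)(t)=\varphi(t,u(t))$:
\begin{itemize}
\item[(a1)] $\varphi(t,\cdot)$ is convex and strictly increasing;
\item[(a2)] $\varphi(t,\cdot)$ tends to $0$ at $-\infty$, and to $\infty$ at $\infty$;
\item[(a3)] $\varphi(\cdot,u)$ is measurable for each $u$;
\item[(a4)] $\E[\bphi(c+\lambda u_{0})]<\infty$ whenever $\bphi(c)\in\Pm$ and $\lambda>0$.
\end{itemize}
Fix $p=\bphi(c)\in\Pm$. The space $L_{c}^{\varphi}$ is defined by the Musielak--Orlicz function $\varphi(t,c(t)+u)-\varphi(t,c(t))$. We put
\[
M(u)=\E[\bphi(c+u)].
\]
The set $\mathcal{K}_{c}^{\varphi}$ of all $u$ such that $M(\lambda u)<\infty$ for $\lambda$ in a neighborhood of $[0,1]$ is open in $L_{c}^{\varphi}$. For $u\in\mathcal{K}_{c}^{\varphi}$, the number $\psi(u)$ is the unique solution of $M(u-\psi(u)u_{0})=1$. Let $\varphi_{+}'(t,\cdot)$ be the right-derivative of $\varphi(t,\cdot)$. On the set $\mathcal{B}_{c}^{\varphi}=\{u\in\mathcal{K}_{c}^{\varphi}:\E[u\bphi_{+}'(c)]=0\}$ we have $\psi\geq0$. The family $\mathcal{F}_{c}^{\varphi}$ consists of the densities $\bphi(\widetilde{c})$ with $\widetilde{c}=w-\psi(w)u_{0}+c$ and $w\in\mathcal{B}_{c}^{\varphi}$. For each of them, $L_{\widetilde{c}}^{\varphi}=L_{c}^{\varphi}$ with equivalent norms.

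Let $s\geq1$. A map $F$ between Banach spaces is of \textit{Gevrey class $G^{s}$} at a point if, on some neighborhood of that point, it is infinitely Fr\'echet-differentiable and
\[
\Vert D^{n}F(u)\Vert\leq C^{n+1}(n!)^{s},\qquad\text{for all }n\geq0,
\]
with a constant $C$. The class $G^{1}$ is the class of real analytic maps. Derivatives and compositions of $G^{s}$-maps are $G^{s}$-maps. If the equation in the Implicit Function Theorem is of class $G^{s}$, then so is its local solution. For the last two facts, see \cite[Theorems 6 and 7]{HSS}.

We call $p=\bphi(c)$ a \textit{$G^{s}$-point} if $\psi$ is of class $G^{s}$ at the origin of $L_{c}^{\varphi}$, and an \textit{analytic point} if this holds with $s=1$. Since $\psi(u+\lambda u_{0})=\psi(u)+\lambda$, it makes no difference whether $\psi$ is considered on $\mathcal{K}_{c}^{\varphi}$ or on $\mathcal{B}_{c}^{\varphi}$. For continuously differentiable $\varphi(t,\cdot)$, the $\varphi$-divergence is given in coordinates by $\psi(v)-\psi(u)-\partial\psi(u)(v-u)$, and it reduces to $\psi(v)$ at $u=0$. Hence $p$ is a $G^{s}$-point exactly when the divergence is of class $G^{s}$ at $(p,p)$.

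We will also consider smaller coordinate spaces. A Musielak--Orlicz space $X=L^{\Psi}$ is called \textit{admissible} at $p$ if $u_{0}\in X\subseteq L_{c}^{\varphi}$.

The function $\psi$ is determined by a single level set of $M$. Nevertheless, the two functions are equally regular.

\begin{lem}\label{lem:psiM}
Let $X$ be admissible and $s\geq1$. Then $\psi|_{X}$ is of class $G^{s}$ at $0$ if and only if $M|_{X}$ is of class $G^{s}$ at $0$.
\end{lem}
\begin{proof}
For $w\in X\cap\mathcal{K}_{c}^{\varphi}$ and $v\in X$, put $\ell_{w}(v)=\E[v\bphi_{+}'(c+w)]$. This is finite, because $\delta|v|\bphi_{+}'(c+w)\leq\bphi(c+w+\delta|v|)$ and the right side is integrable for small $\delta>0$. Notice that $\varphi_{+}'>0$. Convexity gives
\begin{equation}
M(w+v)\geq M(w)+\ell_{w}(v).\label{eq:subgr}
\end{equation}
If $M|_{X}$ is of class $G^{s}$, then $DM(0)u_{0}\geq\ell_{0}(u_{0})>0$. The Implicit Function Theorem, applied to $M(u-\lambda u_{0})=1$, shows that $\psi|_{X}$ is of class $G^{s}$.

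Now assume that $\psi|_{X}$ is of class $G^{s}$ at $0$. Let $w\in X$ be small and satisfy $\psi(w)=0$, that is, $M(w)=1$. If we replace $v$ by $v-\psi(w+v)u_{0}$ in \eqref{eq:subgr}, we get $\psi(w+v)\geq\ell_{w}(v)/\ell_{w}(u_{0})$ for all small $v$. Since $\psi|_{X}$ is differentiable at $w$, it follows that
\begin{equation}
D\psi(w)=\ell_{w}/\ell_{w}(u_{0}).\label{eq:Dpsi}
\end{equation}

Split $T$ into three sets $T_{1},T_{2},T_{3}$ of positive measure. Let $X_{j}$ be the subspace of functions in $X$ that vanish outside $T_{j}$, and let $e_{j}=u_{0}\one_{T_{j}}$. By \eqref{eq:Dpsi}, $D\psi(0)e_{2}>0$. Hence there is a real $G^{s}$-function $\sigma$, defined near the origin of $X_{1}$, such that $\sigma(0)=0$ and $w(u)=u+\sigma(u)e_{2}$ satisfies $\psi(w(u))=0$. We have $w(u)=u$ on $T_{1}$ and $w(u)=0$ on $T_{3}$. Therefore \eqref{eq:Dpsi} yields
\[
\ell_{u}(v)=\ell_{0}(e_{3})\,\frac{D\psi(w(u))v}{D\psi(w(u))e_{3}},\qquad\text{for all }v\in X_{1}.
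\]
Thus $u\mapsto\ell_{u}|_{X_{1}}$ is a $G^{s}$-map into the dual of $X_{1}$. It is the derivative of $M|_{X_{1}}$, since \eqref{eq:subgr} implies
\[
0\leq M(u+v)-M(u)-\ell_{u}(v)\leq\ell_{u+v}(v)-\ell_{u}(v).
\]
So $M|_{X_{1}}$ is of class $G^{s}$ at $0$, and the same holds for $X_{2}$ and $X_{3}$. It remains to observe that $M(u)=\sum_{j=1}^{3}M(u\one_{T_{j}})-2$.
\end{proof}

When $\varphi(t,\cdot)$ extends to an entire function, we say that it is entire and keep the same symbol for the extension.

\begin{prop}\label{pro:local}
Let $X=L^{\Psi}$ be admissible at $p=\bphi(c)$. Then $\psi|_{X}$ is analytic at $0$ if and only if $\varphi(t,\cdot)$ is entire and there exist $C,K>0$ and $h$ such that
\begin{equation}
|\varphi(t,c(t)+z)|\leq C\Psi(t,K|z|)+h(t),\qquad\text{for all }z\in\Cx.\label{eq:localX}
\end{equation}
In particular, $p$ is an analytic point if and only if $\varphi(t,\cdot)$ is entire and, for some $C,K>0$ and $h$,
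\begin{equation}
|\varphi(t,c(t)+z)|\leq C\varphi(t,c(t)+K|z|)+h(t),\qquad\text{for all }z\in\Cx.\label{eq:local}
\end{equation}
\end{prop}
\begin{proof}
By Lemma \ref{lem:psiM}, we may work with $M$. Assume \eqref{eq:localX}, and let $a_{n}(t)$ be the Taylor coefficients of $\varphi(t,\cdot)$ at $c(t)$. They are measurable, being limits of difference quotients. Cauchy's inequalities give $|a_{n}(t)|x^{n}\leq C\Psi(t,Kx)+h(t)$ for $x\geq0$. By homogeneity,
\[
\E[|a_{n}||u|^{n}]\leq(C+\E[h])K^{n}\Vert u\Vert^{n},\qquad\text{for all }u\in X.
\]
By H\"older's inequality, the $n$-linear form $\E[a_{n}v_{1}\cdots v_{n}]$ obeys the same bound. Hence $M(u)=\sum_{n}\E[a_{n}u^{n}]$ is a convergent power series for $\Vert u\Vert<1/K$.

Conversely, suppose that $M(u)=1+\sum_{n\geq1}P_{n}(u)$ for $\Vert u\Vert\leq r$, where $P_{n}$ is an $n$-homogeneous polynomial on $X$ and $\sum_{n}\Vert P_{n}\Vert r^{n}<\infty$. The functional $M-1$ is additive on functions with disjoint supports. Comparing Taylor coefficients, we see that each $P_{n}$ has the same property. On the subsets of a $\Psi$-finite set, $A\mapsto P_{n}(\one_{A})$ is therefore finitely additive, and it tends to $0$ as $\mu(A)\to0$. So it is an absolutely continuous signed measure. The Radon--Nikodym Theorem provides a measurable $a_{n}\colon T\to\R$ such that $P_{n}(u)=\E[a_{n}u^{n}]$ for every simple function $u$ supported in a $\Psi$-finite set.

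Splitting $|u|$ according to the sign of $a_{n}$, we obtain $\E[|a_{n}||u|^{n}]\leq2\Vert P_{n}\Vert\Vert u\Vert^{n}$. This extends to all $u\in X$ by monotone convergence. Thus $H(t,x)=\sum_{n\geq1}|a_{n}(t)||x|^{n}$ satisfies
\begin{equation}
\int_{T}H(t,u(t))d\mu<\infty,\qquad\text{whenever }\Vert u\Vert\leq r.\label{eq:H}
\end{equation}

Fix a rational number $x$. Since $\mu$ is non-atomic, almost all of $T$ is covered by countably many $\Psi$-finite sets $B$ with $\Vert x\one_{B}\Vert\leq r$. By \eqref{eq:H}, $H(\cdot,x)$ is integrable on each such $B$, and for every measurable $A\subseteq B$ we have
\[
\int_{A}[\bphi(c+x)-\bphi(c)]d\mu=M(x\one_{A})-1=\int_{A}\sum_{n\geq1}a_{n}x^{n}d\mu.
\]
Consequently, for a.e.\ $t$ and all rational $x$,
\[
H(t,x)<\infty\qquad\text{and}\qquad\varphi(t,c(t)+x)=p(t)+\sum_{n\geq1}a_{n}(t)x^{n}.
\]
The series has infinite radius of convergence, and by continuity the equality holds for all real $x$. Hence $\varphi(t,\cdot)$ is entire, and $|\varphi(t,c(t)+z)|\leq p(t)+H(t,|z|)$.

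If \eqref{eq:localX} failed for all $C$, $K$ and $h$, then Lemma \ref{lem:select} would apply to $F=H$ and $G_{n}(t,y)=\Psi(t,|y|/r)$. The function $u=y\one_{\bigcup_{k}A_{k}}$ would satisfy $I_{\Psi}(u/r)\leq1$ and $\int_{T}H(t,u(t))d\mu=\infty$, in contradiction with \eqref{eq:H}.

The last assertion is the case $X=L_{c}^{\varphi}$, since $\bphi(c)$ is integrable.
\end{proof}

To pass from one density to all of them, we use the following observation. Suppose that the sets $A_{k}$ are disjoint and have positive measure, and that $\int_{A_{k}}\bphi(x)d\mu\leq2^{-k}$ for a measurable function $x$. The integral of $\bphi(x)$ over $\bigcup_{k\geq2}A_{k}$ is at most $1/2$, and the complement of this union has positive measure. So there is a function $c$ with $\bphi(c)\in\Pm$ and $c=x$ on $\bigcup_{k\geq2}A_{k}$. We call $c$ a \textit{completion} of $x$.

\begin{prop}\label{pro:global}
All points of $\Pm$ are analytic if and only if $\varphi(t,\cdot)$ is entire and there exist $C,K>0$ and $h$ such that
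\begin{equation}
|\varphi(t,x+z)|\leq C\varphi(t,x+K|z|)+h(t),\qquad\text{for all }x\in\R\text{ and }z\in\Cx.\label{eq:global}
\end{equation}
\end{prop}
\begin{proof}
Inequality \eqref{eq:global} implies \eqref{eq:local} for every $c$. Conversely, let all points be analytic, so that $\varphi(t,\cdot)$ is entire. Suppose that \eqref{eq:global} fails for all $C$, $K$ and $h$. Apply Lemma \ref{lem:select} with $y=(x,z)$, $F=|\varphi(t,x+z)|$ and $G_{n}=\varphi(t,x+n|z|)$. We obtain measurable functions $x$ and $z$ with
\[
\int_{A_{k}}|\bphi(x+z)|d\mu=1,\qquad\int_{A_{k}}\bphi(x)d\mu\leq\int_{A_{k}}\bphi(x+n_{k}|z|)d\mu\leq2^{-k}.
\]
Let $c$ be a completion of $x$, and integrate the corresponding inequality \eqref{eq:local} over $A_{k}$. For $k\geq2$ with $n_{k}\geq K$, this gives $1\leq C2^{-k}+\int_{A_{k}}hd\mu$. The right side tends to $0$, a contradiction.
\end{proof}

\section{Growth of the $\varphi$-function}\label{sec:growth}

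Condition (a4) bounds the growth of $\varphi$ from above. This is shown in \cite[Section 2.1]{VAC} for functions independent of $t$, and the same argument works in general. We claim that $\varphi(t,x+u_{0}(t))\leq C\varphi(t,x)+h(t)$ for all $x$, with some $C$ and $h$. Otherwise Lemma \ref{lem:select}, followed by a completion, would give $\bphi(c)\in\Pm$ with $\E[\bphi(c+u_{0})]=\infty$. Iterating the inequality, we find that every $\varphi$-function satisfies
\begin{equation}
\log\varphi(t,u)=O(u),\qquad\text{as }u\to\infty.\label{eq:upper}
\end{equation}

The bounds from below rest on two classical consequences of the maximum principle, which we prove in the form needed here. For an entire function $f$, let $\mm_{f}(r)=\max_{|z|\leq r}|f(z)|$. For $\rho\geq1/2$, let $S_{\rho}=\{z\neq0:|\arg z|<\pi/(2\rho)\}$. The complement of $S_{1/2}$ is the half-line $(-\infty,0]$.

\begin{lem}\label{lem:PL}
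Let $f$ be a non-constant entire function.
\begin{itemize}
\item[(i)] If $f$ is bounded outside $S_{\rho}$, then $\mm_{f}\in\Delta_{\rho}^{2}$.
\item[(ii)] If $f$ is bounded on $(-\infty,0]$ and $\log^{+}|f(x)|=o(\sqrt{x})$ as $x\to\infty$, then
\[
\liminf_{r\to\infty}r^{-1}\log\mm_{f}(r)>0.
\]
\end{itemize}
\end{lem}
\begin{proof}
Let $g$ be holomorphic in $S_{\rho}$ and continuous on its closure, with $|g|\leq1$ on the boundary. Denote by $m(R)$ the supremum of $\log^{+}|g|$ over $S_{\rho}\cap\{|z|\leq R\}$. Put $\zeta=(z/R)^{\rho}$. The function
\[
\eta(z)=\frac{4}{\pi}\operatorname{Re}\arctan\zeta=\frac{2}{\pi}\arctan\frac{2\operatorname{Re}\zeta}{1-|\zeta|^{2}}
\]
is positive and harmonic in $S_{\rho}\cap\{|z|<R\}$, and tends to $1$ on the open circular arc. The maximum principle gives $\log|g|\leq m(R)\eta$. Since $\eta\leq\frac{4}{\pi}\arctan|\zeta|\leq2|\zeta|$, we obtain
\begin{equation}
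m(r)\leq2(r/R)^{\rho}m(R),\qquad\text{for }0<r<R.\label{eq:sector}
\end{equation}

(i) Let $b\geq1$ bound $|f|$ outside $S_{\rho}$, and take $g=f/b$. If $r$ is so large that $\mm_{f}(r)>b^{2}$, then
\[
\log\mm_{f}(r)\leq2m(r)\leq4(r/R)^{\rho}\log\mm_{f}(R).
\]
The choice $R=16\lambda r$ gives \eqref{eq:delta} with $K=16$.

(ii) Suppose that the lower limit is $0$, and fix $\varepsilon>0$. Consider $g(z)=f(z)e^{-\varepsilon\sqrt{z}}/b$ in the closed upper half-plane, with $\operatorname{Re}\sqrt{z}\geq0$. For a suitable $b\geq1$, we have $|g|\leq1$ on $\R$. Moreover, $|g|\leq|f|$. After a rotation, \eqref{eq:sector} applies with $\rho=1$. Letting $R\to\infty$ along a sequence on which $R^{-1}\log\mm_{f}(R)\to0$, we get $|g|\leq1$ in the half-plane. The lower half-plane is treated in the same way. As $\varepsilon$ is arbitrary, $\log\mm_{f}(r)=o(\sqrt{r})$. This contradicts (i) with $\rho=1/2$.
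\end{proof}

We can now prove the lower bound.

\begin{prop}\label{pro:lower}
Let $\varphi$ be any $\varphi$-function.
\begin{itemize}
\item[(i)] If $\Pm$ contains an analytic point, then $\varphi(t,\cdot)$ is entire and belongs to $\Delta_{1/2}^{2}$ for a.e.\ $t$. In particular, \eqref{eq:main} holds.
\item[(ii)] If all points of $\Pm$ are analytic, then there exists $\rho>1/2$ such that $\varphi(t,\cdot)\in\Delta_{\rho}^{2}$ for a.e.\ $t$. In particular, $\liminf_{u\to\infty}u^{-\rho}\log\varphi(t,u)>0$.
\end{itemize}
\end{prop}
\begin{proof}
(i) Let $\bphi(c)$ be an analytic point, fix $t$, and put $f(z)=\varphi(t,c(t)+z)$. By Proposition \ref{pro:local}, $f$ is entire and
\[
f(r)\leq\mm_{f}(r)\leq Cf(Kr)+h(t).
\]
Since $f$ is convex on $\R$, it follows that $\mm_{f}\asymp\varphi(t,\cdot)$. On $(-\infty,0]$ we have $0<f\leq f(0)$. So Lemma \ref{lem:PL}(i) applies with $\rho=1/2$.

(ii) Put $f(z)=\varphi(t,z)$, and take $C$, $K$ and $h$ from \eqref{eq:global}. The case $x=0$ shows that $\mm_{f}\asymp\varphi(t,\cdot)$. The case $z=iy$ shows that
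\[
|f(x+iy)|\leq Cf(0)+h(t),\qquad\text{whenever }x+K|y|\leq0.
\]
This region is the complement of $S_{\rho}$, where $\pi/(2\rho)=\pi-\arctan(1/K)$. The number $\rho$ exceeds $1/2$ and does not depend on $t$. Lemma \ref{lem:PL}(i) completes the proof.
\end{proof}

The bound cannot be avoided by choosing the coordinate space separately from $\varphi$.

\begin{prop}\label{pro:other}
Let $X=L^{\Psi}$ be admissible at $p$, and assume that $\psi|_{X}$ is analytic at $0$. Then, for a.e.\ $t$,
\[
\liminf_{u\to\infty}u^{-1/2}\log\Psi(t,u)>0.
\]
For a.e.\ $t$ such that $\log\varphi(t,u)=o(\sqrt{u})$, we even have
\[
\liminf_{u\to\infty}u^{-1}\log\Psi(t,u)>0.
\]
\end{prop}
\begin{proof}
By Proposition \ref{pro:local}, the function $f(z)=\varphi(t,c(t)+z)$ is entire and $\mm_{f}(r)\leq C\Psi(t,Kr)+h(t)$. The two assertions follow from the two parts of Lemma \ref{lem:PL}.
\end{proof}

In particular, if such a space $X$ is an Orlicz space over $p\cdot\mu$, then $X\subseteq L^{\Psi_{1/2}}(p)$. If moreover $\log\varphi(t,u)=o(\sqrt{u})$ on a set of positive measure, then $X\subseteq L^{\Psi_{1}}(p)$. We will see that equality is possible in both inclusions.

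\begin{example}
For $0<|\kappa|\leq1$, the Kaniadakis function $\exp_{\kappa}(u)=(\kappa u+\sqrt{1+\kappa^{2}u^{2}})^{1/\kappa}$ satisfies $(\exp_{\kappa}'/\exp_{\kappa})^{2}=1/(1+\kappa^{2}u^{2})$. The square of a meromorphic function has no simple poles, so $\exp_{\kappa}$ is not entire. Hence its normalizing function is not analytic at the origin of any admissible space.
\end{example}

\section{Construction of analytic $\varphi$-families}\label{sec:constr}

All the families in this section are built from the function \eqref{eq:star}. Expanding the hyperbolic cosine, we see that $\varphi_{*}$ is entire and
\begin{equation}
\varphi_{*}(z)=\sum_{n\geq0}\frac{24\,z^{n}}{(2n+4)!}=4\int_{0}^{1}(1-\tau)^{3}\cosh(\tau\sqrt{z})d\tau.\label{eq:rep}
\end{equation}
The weight $(1-\tau)^{3}$ is suggested by Askey's theorem \cite{As} on the positive definiteness of $(1-|x|)_{+}^{3}$ in $\R^{5}$, which amounts to the convexity of $\varphi_{*}$ on the negative half-line. We verify the convexity directly.

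\begin{lem}\label{lem:star}
On $\R$, the function $\varphi_{*}$ is positive, strictly increasing and strictly convex, with $\varphi_{*}(-\infty)=0$ and $\varphi_{*}(0)=1$. For $u\geq0$, we have $\frac{1}{32}e^{\sqrt{u}/2}\leq\varphi_{*}(u)\leq e^{\sqrt{u}}$. Moreover, $f=\varphi_{*}$ satisfies
\begin{equation}
|f(x+z)|\leq f(x_{+}+|z|),\qquad\text{for all }x\in\R\text{ and }z\in\Cx.\label{eq:ridge}
\end{equation}
\end{lem}
\begin{proof}
In the series
\[
\varphi_{*}''(u)=24\sum_{n\geq0}\frac{(n+1)(n+2)}{(2n+8)!}u^{n},
\]
the ratio of consecutive terms has modulus at most $|u|/30$. The terms are non-negative for $u\geq0$ and alternate for $u<0$. Hence $\varphi_{*}''(u)>0$ for $u>-30$. Differentiating \eqref{eq:star}, we find for $y>0$
\[
\varphi_{*}''(-y^{2})=\frac{6}{y^{8}}\bigl[3y^{2}+9y\sin y+(y^{2}-24)(1-\cos y)\bigr],
\]
which is positive if $y^{2}\geq24$. So $\varphi_{*}$ is strictly convex. By \eqref{eq:star} it tends to $0$ at $-\infty$, and therefore it is positive and strictly increasing.

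The bounds for $u\geq0$ follow from the integral in \eqref{eq:rep}; for the lower one, keep only $\tau\geq1/2$. Finally, $|\cosh(\tau\sqrt{w})|\leq\cosh(\tau\operatorname{Re}\sqrt{w})$. For $w=x+z$ we have $(\operatorname{Re}\sqrt{w})^{2}=(|w|+\operatorname{Re}w)/2\leq x_{+}+|z|$, which proves \eqref{eq:ridge}.
\end{proof}

By a \textit{mixture} we mean a function $f(z)=\int\varphi_{*}(\lambda z)d\nu(\lambda)$, where $\nu$ is a probability measure on $(0,\infty)$ such that the integral is finite for all $z>0$. A mixture is entire, has non-negative Taylor coefficients, and satisfies $f(0)=1$ and \eqref{eq:ridge}. On $\R$ it is positive, strictly increasing and strictly convex. By dominated convergence, $f(-\infty)=0$.

\begin{lem}\label{lem:mix}
Let $\rho\in[1/2,1]$, and let $\Psi\in\Delta_{\rho}^{2}$ be an Orlicz function. Then there exists a mixture $f$ with $f\asymp\Psi$. If $\rho>1/2$, it can be chosen so that, for some $\theta\in(0,\pi/2)$,
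\begin{equation}
|f(-w)|\leq2,\qquad\text{whenever }|\arg w|\leq\theta.\label{eq:bdd}
\end{equation}
\end{lem}
\begin{proof}
We first find a mixture $f_{\rho}$ and constants $a,b>0$ such that
\begin{equation}
b^{-1}\exp(au^{\rho})\leq f_{\rho}(u)\leq b\exp(u^{\rho}),\qquad\text{for all }u\geq0.\label{eq:block}
\end{equation}
For $\rho=1/2$, take $\varphi_{*}$. For $\rho>1/2$, let $\beta=\rho/(2\rho-1)\geq1$ and
\[
f_{\rho}(z)=\gamma\int_{0}^{\infty}\varphi_{*}(\lambda z)e^{-\lambda^{\beta}}d\lambda,\qquad\gamma^{-1}=\int_{0}^{\infty}e^{-\lambda^{\beta}}d\lambda.
\]
The exponents $2\beta$ and $2\rho$ are conjugate, so Young's inequality gives $\sqrt{\lambda u}\leq\lambda^{\beta}/2+u^{\rho}$. This proves the upper bound in \eqref{eq:block}. For $\lambda$ between $\delta u^{2\rho-1}$ and $2\delta u^{2\rho-1}$, the integrand at $z=u$ is at least $\frac{1}{32}\exp(au^{\rho})$, where $a=\sqrt{\delta}/2-(2\delta)^{\beta}$. We fix $\delta>0$ so small that $a>0$. The lower bound follows for large $u$, and then for all $u\geq0$ by increasing $b$.

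For $w>0$, a change of variables gives
\[
f_{\rho}(-w)=\frac{\gamma}{w}\int_{0}^{\infty}\varphi_{*}(-x)\exp(-(x/w)^{\beta})dx.
\]
Since $0<\varphi_{*}(-x)\leq1$, the right side is holomorphic for $|\arg w|<\pi/(2\beta)$, and the equality persists there. Put $\theta=\pi/(3\beta)$. If $|\arg w|\leq\theta$, then $\operatorname{Re}(x/w)^{\beta}\geq\frac{1}{2}(x/|w|)^{\beta}$, and so $|f_{\rho}(-w)|\leq2^{1/\beta}\leq2$. Thus $f_{\rho}$ satisfies \eqref{eq:bdd}.

Now let $K$ and $u_{1}$ be the constants in \eqref{eq:delta} for $\Psi$. Define $r_{k}$ by $\Psi(r_{k})=e^{k}$, choose $k_{0}\geq1$ with $r_{k_{0}}\geq u_{1}$, and set
\[
f(z)=\gamma_{0}\sum_{k\geq k_{0}}e^{-k}f_{\rho}\Bigl(\frac{k^{1/\rho}}{r_{k}}z\Bigr),\qquad\gamma_{0}^{-1}=\sum_{k\geq k_{0}}e^{-k}.
\]
Let $u>0$. If $r_{k}\geq4u$, then $k(u/r_{k})^{\rho}\leq k/2$. If $r_{k}<4u$, then \eqref{eq:delta}, applied at the point $r_{k}$ with $\lambda=4u/r_{k}$, gives $\exp(k(u/r_{k})^{\rho})\leq\Psi(4Ku)$. By \eqref{eq:block},
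\[
f(u)\leq b\gamma_{0}\sum_{k\geq k_{0}}e^{-k/2}+b\Psi(4Ku).
\]
In particular, $f$ is a mixture. In the other direction, choose $L$ with $aL^{\rho}=3$. For $r_{k}\leq u<r_{k+1}$ and $k\geq k_{0}$, the $k$-th term alone gives
\[
f(Lu)\geq\gamma_{0}b^{-1}e^{2k}\geq\gamma_{0}b^{-1}\Psi(u).
\]
Hence $f\asymp\Psi$. If $\rho>1/2$, then $f$ satisfies \eqref{eq:bdd}, being an average of dilations of $f_{\rho}$.
\end{proof}

\begin{lem}\label{lem:family}
Let $p\in\Pm$, and let $f$ be a mixture with $\log f(u)=O(u)$ as $u\to\infty$. Then $\varphi(t,u)=p(t)f(u)$ is a $\varphi$-function with $u_{0}=1$, and all points of the family $\mathcal{F}_{0}^{\varphi}$ through $p=\bphi(0)$ are analytic. If $f$ satisfies \eqref{eq:bdd}, then all points of $\Pm$ are analytic.
\end{lem}
\begin{proof}
Properties (a1)--(a3) are clear. Since the Taylor coefficients of $f$ are non-negative, $x\mapsto\log f(e^{x})$ is convex. Therefore
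\[
uf'(u)/f(u)\leq\log f(eu)-\log f(u)=O(u).
\]
So $f'/f$ is bounded for large $u$. Hence, for each $\lambda>0$, there is $C_{\lambda}$ such that $f(u+\lambda)\leq C_{\lambda}(1+f(u))$ on $\R$. This gives (a4).

Let $\varepsilon>0$ and $K=1+1/\varepsilon$. If $x\geq0$ or $|z|\geq\varepsilon|x|$, then $x_{+}+|z|\leq x+K|z|$, and \eqref{eq:ridge} yields
\[
|f(x+z)|\leq f(x+K|z|).
\]
There remains the case where $x<0$ and $|z|<\varepsilon|x|$. Here \eqref{eq:ridge} gives $|f(x+z)|\leq f(\varepsilon|x|)$. If $\bphi(c)\in\mathcal{F}_{0}^{\varphi}$, then $c\in L_{0}^{\varphi}$, and we can choose $\varepsilon$ so that $h=pf(\varepsilon|c|)$ is integrable. Thus \eqref{eq:local} holds, and $\bphi(c)$ is an analytic point.

If $f$ satisfies \eqref{eq:bdd}, take $\varepsilon=\sin\theta$. In the remaining case we then have $|f(x+z)|\leq2$. So \eqref{eq:global} holds with $h=2p$.
\end{proof}

These lemmas show that the conditions found in Section \ref{sec:growth} are the only restrictions on an Orlicz coordinate space.

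\begin{prop}\label{pro:class}
Let $p\in\Pm$, and let $\Psi$ be an Orlicz function. Consider the $\varphi$-functions for which $L_{c}^{\varphi}=L^{\Psi}(p)$, where $\bphi(c)=p$.
\begin{itemize}
\item[(i)] There is one for which $p$ is an analytic point if and only if $\log\Psi(u)=O(u)$ as $u\to\infty$ and $\Psi\in\Delta_{1/2}^{2}$. In this case it can be chosen so that all points of $\mathcal{F}_{c}^{\varphi}$ are analytic.
\item[(ii)] There is one for which all points of $\Pm$ are analytic if and only if $\log\Psi(u)=O(u)$ as $u\to\infty$ and $\Psi\in\Delta_{\rho}^{2}$ for some $\rho>1/2$.
\end{itemize}
\end{prop}
\begin{proof}
If $L_{c}^{\varphi}=L^{\Psi}(p)$, then \eqref{eq:incl}, used in both directions, shows that $\varphi(t,\cdot)\asymp\Psi$ for a.e.\ $t$. The necessity of the conditions now follows from \eqref{eq:upper} and Proposition \ref{pro:lower}.

Conversely, let $\log\Psi(u)=O(u)$ and $\Psi\in\Delta_{\rho}^{2}$ with $\rho\geq1/2$. These conditions force $\rho\leq1$. Take the mixture $f\asymp\Psi$ of Lemma \ref{lem:mix}, and put $\varphi(t,u)=p(t)f(u)$. Then $c=0$ and $L_{0}^{\varphi}=L^{f-1}(p)=L^{\Psi}(p)$. The analyticity follows from Lemma \ref{lem:family}.
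\end{proof}

\begin{example}\label{exa:star}
Let $\mu$ be a probability measure and $p=1$, so that the $\varphi$-functions above do not depend on $t$. For $\varphi=\varphi_{*}$, the family through $p$ has coordinates in $L^{\Psi_{1/2}}(p)$, and all its points are analytic. By Proposition \ref{pro:lower}(ii), the same manifold also contains non-analytic points. Thus analyticity can hold throughout one connected component and fail in another. On the other hand, for each $\alpha\in(1/2,1]$ there is a $\varphi$-function $\varphi\asymp\Psi_{\alpha}$ for which every point of $\Pm$ is analytic.
\end{example}

\section{Gevrey regularity}\label{sec:gevrey}

In this section we measure the failure of analyticity when $\varphi$ is below the threshold.

\begin{prop}\label{pro:gevrey}
Let $s\geq2$. If $\log\varphi(t,u)=o(u^{1/s})$ as $u\to\infty$, for all $t$ in a set of positive measure, then $\Pm$ contains no $G^{s}$-point.
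\end{prop}
\begin{proof}
Suppose that $\bphi(c)$ is a $G^{s}$-point. By Lemma \ref{lem:psiM}, there are $C,r>0$ such that $\Vert D^{n}M(u)\Vert\leq C^{n+1}(n!)^{s}$ for all $n$ and all $u\in L_{c}^{\varphi}$ with $\Vert u\Vert<r$. By Egorov's Theorem, the sequence $j^{-1/s}\log^{+}\varphi(t,c(t)+j)$ tends to $0$ uniformly on some set $B$ with $0<\mu(B)<\infty$. The function
\[
f(x)=\int_{B}\varphi(t,c(t)+x)d\mu,\qquad x\in\R,
\]
is therefore finite, positive and strictly increasing, and $\log^{+}f(x)=o(x^{1/s})$ as $x\to\infty$.

Given $R>0$, split $B$ into $N=\lceil f(R/r)\rceil$ sets $B_{j}$ with $\int_{B_{j}}\bphi(c+R/r)d\mu\leq1$. This is possible because $\mu$ is non-atomic. Then $\Vert\one_{B_{j}}\Vert\leq r/R$, and
\[
f(x)-f(0)=\sum_{j=1}^{N}[M(x\one_{B_{j}})-1].
\]
Hence $f$ is infinitely differentiable on $(-R,R)$, and
\[
|f^{(n)}(x)|\leq NC^{n+1}(n!)^{s}(r/R)^{n},\qquad\text{for }|x|<R\text{ and }n\geq1.
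\]
Fix $L>0$ and use this estimate with $R=Ln^{s}$. Then $N=e^{o(n)}$ and $(n!)^{s}\leq n^{sn}$. So, for every bounded interval $J$,
\[
\limsup_{n\to\infty}\,\sup_{x\in J}|f^{(n)}(x)|^{1/n}\leq Cr/L.
\]
Since $L$ is arbitrary, the left side is $0$. By Taylor's formula, $f$ is entire and $\log\mm_{f}(R)=o(R)$. But $f$ is bounded on $(-\infty,0]$, and $\log^{+}f(x)=o(\sqrt{x})$ because $s\geq2$. This contradicts Lemma \ref{lem:PL}(ii).
\end{proof}

To show that the exponent $1/s$ is exact, we smooth $\Psi_{1/s}$ with an infinite product of the kind used by Ingham \cite{I}:
\[
\omega(z)=\prod_{j\geq1}\Bigl(\frac{\sin(z/j^{2})}{z/j^{2}}\Bigr)^{2}.
\]
This function is entire. On $\R$ it is non-negative and has only isolated zeros. We have $|\sin w/w|\leq e^{|\operatorname{Im}w|}\min(1,1/|w|)$, and at least $\sqrt{|z|/e}-1$ indices $j$ satisfy $|z|/j^{2}\geq e$. Therefore
\begin{equation}
|\omega(z)|\leq\exp(2+4|\operatorname{Im}z|-\sqrt{|z|}).\label{eq:omega}
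\end{equation}
Cauchy's inequality on circles of radius $n$ then gives $|\omega^{(n)}(x)|\leq\exp(2+5n-\sqrt{|x|})$ for $x\in\R$.

\begin{lem}\label{lem:gevrey}
Let $p\in\Pm$, $\alpha\in(0,1/2)$ and $s=1/\alpha$. There exists a $\varphi$-function $\varphi(t,u)=p(t)f(u)$, with $u_{0}=1$, $f(0)=1$ and $f\asymp\Psi_{\alpha}$, such that all points of $\mathcal{F}_{0}^{\varphi}$ are $G^{s}$-points.
\end{lem}
\begin{proof}
Define
\[
f(x)=\gamma\int_{\R}\Psi_{\alpha}((x-y)_{+})\omega(y)dy,
\]
with $\gamma$ chosen so that $f(0)=1$. We have $\Psi_{\alpha}((x-y)_{+})\leq\exp(x_{+}^{\alpha}+|y|^{\alpha})$ and $\alpha<1/2$. So the integral converges, and letting the derivatives fall on $\omega$ we get
\begin{equation}
|f^{(n)}(x)|\leq C^{n+1}\exp(x_{+}^{\alpha}),\qquad\text{for all }n\geq0\text{ and }x\in\R.\label{eq:der}
\end{equation}
Here and below, $C$ denotes various constants independent of $n$. The function $f$ is positive, convex and strictly increasing, and tends to $0$ at $-\infty$. Keeping only $y\leq0$ in the integral, we see that $\exp(x_{+}^{\alpha})\leq C(1+f(x))$. Together with \eqref{eq:der}, this shows that $f\asymp\Psi_{\alpha}$, and that $f(x+\lambda)\leq C_{\lambda}(1+f(x))$ for each $\lambda>0$. Hence $\varphi$ is a $\varphi$-function, and $L_{0}^{\varphi}=L^{\Psi_{\alpha}}(p)$.

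We use the norm of $L^{\Psi_{\alpha}}(p)$. If $\Vert v\Vert\leq1$, then $\E_{p}[\exp(|v|^{\alpha})]\leq1+e^{s}$. Since $x^{q}\leq(sq)^{sq}\exp(x^{\alpha})$ for $x\geq0$, it follows that
\begin{equation}
\Vert v\Vert_{L^{q}(p)}\leq(1+e^{s})(sq)^{s}\Vert v\Vert,\qquad\text{for all }q\geq1.\label{eq:moments}
\end{equation}

Let $\bphi(c)\in\mathcal{F}_{0}^{\varphi}$, so that $c=w-\psi(w)\leq w$ with $w\in\mathcal{B}_{0}^{\varphi}$. For some $\varepsilon>0$ we have $\E_{p}[f((1+\varepsilon)w)]<\infty$. Thus $\exp(c_{+}^{\alpha})$ belongs to $L^{q_{1}}(p)$, where $q_{1}=(1+\varepsilon)^{\alpha}>1$. Define $q$ by $1/q_{1}+2/q=1$. For $\Vert u\Vert<q^{-s}$, the functions $\exp(|u|^{\alpha})$ are bounded in $L^{q}(p)$. By \eqref{eq:der}, H\"older's inequality and \eqref{eq:moments}, we have for such $u$ and $n\geq1$
\begin{align*}
\E_{p}[|f^{(n)}(c+u)v_{1}\cdots v_{n}|] & \leq C^{n+1}\Vert e^{c_{+}^{\alpha}}\Vert_{L^{q_{1}}(p)}\Vert e^{|u|^{\alpha}}\Vert_{L^{q}(p)}\prod_{i=1}^{n}\Vert v_{i}\Vert_{L^{nq}(p)}\\
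 & \leq C^{n+1}(n!)^{s}\prod_{i=1}^{n}\Vert v_{i}\Vert.
\end{align*}
Apply Taylor's formula with integral remainder to $f^{(n)}$, and bound the remainder by the estimate of order $n+2$. This shows that the forms $\E_{p}[f^{(n)}(c+u)v_{1}\cdots v_{n}]$ are the successive Fr\'echet derivatives of $M(u)=\E_{p}[f(c+u)]$. Since $L_{c}^{\varphi}=L_{0}^{\varphi}$ with equivalent norms, Lemma \ref{lem:psiM} shows that $\bphi(c)$ is a $G^{s}$-point.
\end{proof}

We arrive at the optimal order for every stretched exponential rate of growth.

\begin{prop}\label{pro:jump}
Let $\alpha\in(0,1]$, and let $s(\alpha)$ be given by \eqref{eq:jump}. If $\varphi(t,\cdot)\asymp\Psi_{\alpha}$ for a.e.\ $t$, then $\Pm$ contains no $G^{s}$-point with $1\leq s<s(\alpha)$. For each $p\in\Pm$, there is a $\varphi$-function with this growth such that the $\varphi$-family through $p$ consists of $G^{s(\alpha)}$-points.
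\end{prop}
\begin{proof}
For $\alpha\geq1/2$, the first assertion is empty and the second follows from Lemmas \ref{lem:mix} and \ref{lem:family}. Let $\alpha<1/2$. If $s<1/\alpha$, then $s'=\max(s,2)$ satisfies $\alpha<1/s'$. By Proposition \ref{pro:gevrey} there is no $G^{s'}$-point, and hence no $G^{s}$-point. The second assertion is Lemma \ref{lem:gevrey}.
\end{proof}

The kernel $\omega$ also shows that the second bound in Proposition \ref{pro:other} is attained.

\begin{example}
Let $f(z)=\gamma\int_{0}^{\infty}y\,\omega(z-y)dy$, with $\gamma$ chosen so that $f(0)=1$. By \eqref{eq:omega}, $f$ is entire and $|f(z)|\leq Ce^{5|z|}$. On $\R$ it is convex, strictly increasing and Lipschitz, and it tends to $0$ at $-\infty$. Hence $\varphi(t,u)=p(t)f(u)$ is a $\varphi$-function of linear growth, with $u_{0}=1$ and $L_{0}^{\varphi}=L^{1}(p)$. By Proposition \ref{pro:gevrey}, it has no $G^{s}$-point for any $s$. Nevertheless, \eqref{eq:localX} holds for $X=L^{\Psi_{1}}(p)$, so the restriction of $\psi$ to the Pistone--Sempi space is analytic at $0$. By Proposition \ref{pro:other}, no larger Orlicz space over $p\cdot\mu$ has this property.
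\end{example}

\end{document}
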